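# Classification of matrix product states by their restricted Boltzmann machine representations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Cheng, Xie, Wang and Xiang gave conditions for a tensor network state to be a restricted Boltzmann machine (RBM) of a prescribed architecture. Their test consists of exponentially many equations for each architecture. For translation-invariant normal matrix product states on a ring of $n$ sites, we find sufficient and necessary conditions that involve only the local tensor and cover all sparse architectures at once. The fan-in of the hidden units obeys two gap laws. For exact representation, either bounded fan-in suffices or fan-in $\Omega(n)$ is needed. For approximation at a small fixed infidelity, either fan-in $O(\log n)$ suffices or $\Omega(\sqrt n)$ is needed. The lower bounds hold on sets of lengths with bounded gaps, and both have the optimal order. They allow connections of any length, any number of hidden units and arbitrary complex weights, and they use no complexity assumption. We also show that the optimal range of the connections is always constant, logarithmic or linear.

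## I. Introduction

Tensor networks and neural networks both compress many-body wavefunctions. Entanglement tells us what a tensor network needs in order to describe a state. Much less is known about what a neural network needs, even for the restricted Boltzmann machine (RBM) [1] and the simplest one-dimensional states.

Take $n$ visible units with $d$ values each. Summing over the binary hidden units of an RBM gives

$$
\Phi(v)=\prod_i e^{a_i(v_i)}\prod_j\Big(1+e^{\sum_i W_{ij}(v_i)}\Big). \tag{1}
$$

Here $a_i$ and $W_{ij}$ are arbitrary complex functions, and the hidden biases are absorbed in $W_{ij}$. This is the usual RBM for $d=2$ and that of Ref. [2] for $d=3$. Hidden unit $j$ is connected to site $i$ if $W_{ij}$ is not constant. The *fan-in* is the least $k\ge1$ such that every hidden unit is connected to at most $k$ sites. The *range* is the least $R\ge1$ such that the connections of every hidden unit lie within $R$ consecutive sites. Thus $k\le R$.

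A translation-invariant matrix product state (MPS) on a ring is specified by $d$ matrices $A_s$ of size $D\times D$:

$$
\Psi_n(v)=\operatorname{Tr}A_v,\qquad A_v=A_{v_1}\cdots A_{v_n}. \tag{2}
$$

Chen *et al.* [3] showed how to convert an RBM into an MPS. For the converse they fixed an architecture, and reduced the problem to one equation per visible configuration followed by a rank-two decomposition per hidden unit. They observed that the Affleck–Kennedy–Lieb–Tasaki (AKLT) state has no short-range RBM. They also pointed to sparse long-range connections as a way to gain expressive power.

Later work identified RBMs with string-bond and correlator product states [4,5]. Zheng *et al.* [6] showed that a nearest-neighbor RBM forces the MPS matrices to have rank at most one, and built RBMs for a family of stabilizer states. Pei and Clark [2] constructed AKLT representations with extensive fan-in. Aragonés-Soria *et al.* [7] proved that a purity condition on the MPS matrices makes the Born distribution quasi-locally Gibbsian, and that purity is equivalent to the decay of post-measurement entanglement. Yang *et al.* [8] derived efficient neural representations from the decay of conditional correlations. Paul *et al.* [9] related RBMs of bounded connectivity to the Walsh spectrum of a logarithm of the full wavefunction. Known superpolynomial bounds on the number of hidden units rest on complexity assumptions [10,11] or concern real weights of bounded size [12].

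These results leave two questions. Can one read off from the local tensor whether *some* sparse architecture represents the MPS? And when short-range connections fail, can long-range ones succeed with small fan-in? The argument of Refs. [3,6] fixes a block of sites and looks for a factorization. It does not reach the second question, since long connections jump over the block.

In this paper we answer both questions for all normal tensors. The main new results are two lower bounds on the fan-in that are independent of geometry. The first uses $p$-adic arithmetic. The second reduces the problem to the recently proved Gotsman–Linial bound for polynomial threshold functions [13].

Section II states the classification, and Sec. III treats short-range RBMs. Sections IV and V prove the exact and approximate lower bounds. Section VI gives examples, and Sec. VII discusses consequences. Three supporting lemmas are proved in the appendices.

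## II. RBM representation of MPS: sufficient and necessary conditions

We call a string $w$ of visible values a word and write $|w|$ for its length. We assume that the tensor is *normal*: for some $b$, the products $A_w$ with $|w|=b$ span all $D\times D$ matrices. The same then holds for every greater length. After a rescaling and a gauge transformation [14],

$$
\sum_sA_s^\dagger A_s=1,\qquad \sum_{|w|=L}A_wXA_w^\dagger\longrightarrow(\operatorname{Tr}X)\,\omega . \tag{3}
$$

The convergence is exponential in $L$, the density matrix $\omega$ is positive definite, and $\|\Psi_n\|\to1$.

We write $s_j$ for the $j$th largest singular value, $\|\cdot\|$ for the operator norm and $\|\cdot\|_2$ for the Hilbert–Schmidt norm. Positive constants $c,C$ may depend on the tensor, and $n$ is taken large.

A subspace $E\subset\mathbb C^D$ is *dark* [15] if every $A_w$ acts on it as a multiple, possibly zero, of an isometry. Every line is dark. Let $r$ be the largest dimension of a dark subspace. We distinguish three classes.

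- **Class I:** all sufficiently long products $A_w$ have rank at most one. This forces $r=1$.
- **Class II:** $r=1$, but the tensor is not in class I.
- **Class III:** $r\ge2$.

The class is determined by finitely many conditions. Let $\wedge^2$ denote the exterior square. The spaces $V_0=\wedge^2\mathbb C^D$ and $V_{j+1}=\sum_s(\wedge^2A_s)V_j$ decrease until they stabilize. So class I is equivalent to $V_{D^2}=0$, which can be tested in polynomial time. Similarly, the span of the $A_w^\dagger A_w$ with $|w|\le j$ stabilizes before $j=D^2$, so darkness need only be checked on those words.

Outside class I there is a word $u$ such that

$$
\wedge^2A_u\ \text{is not nilpotent}. \tag{4}
$$

This follows from Levitzki's theorem, by which a semigroup of nilpotent matrices is simultaneously strictly triangularizable [16].

Let $k_\epsilon(n)$ and $R_\epsilon(n)$ be the least fan-in and the least range of a nonzero RBM with fidelity

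$$
\frac{|\langle\Phi|\Psi_n\rangle|^2}{\|\Phi\|^2\|\Psi_n\|^2}\ge1-\epsilon .
$$

Neither the number of hidden units nor the size of the weights is restricted.

**Theorem.** *For every normal tensor the following hold.*

*(a) In class I, $\Psi_n$ is exactly an RBM of range at most $3D^2$ with $O(n)$ hidden units. In classes II and III, $k_0(n)\ge cn$ for all $n$ in an infinite arithmetic progression.*

*(b) In classes I and II, fidelity $1-\epsilon$ is attained with range $O(\log(n/\epsilon))$ and $(n/\epsilon)^{O(1)}$ hidden units. In class III there is $\epsilon_0>0$ such that $k_{\epsilon_0}(n)\ge c\sqrt n$ for all $n$ in an infinite set with bounded gaps.*

*(c) For fixed $0<\epsilon<1$, the range $R_\epsilon(n)$ is $O(1)$ in class I, $\Theta(\log n)$ in class II and $\Theta(n)$ in class III.*

In particular, $k_0(n)=o(n)$ if and only if the tensor is in class I. Likewise, $k_\epsilon(n)=o(\sqrt n)$ for every fixed $\epsilon>0$ if and only if $r=1$. Section VI shows that the order $\sqrt n$ cannot be raised, and that neither fan-in bound can be extended to all lengths.

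## III. Short-range RBM representation of MPS

### A. Mapping of the MPS to an RBM

The construction applies the ideas behind Refs. [6,7] to complex amplitudes. It needs two facts.

**Lemma 1.** *Every complex function $g$ of $k$ sites is an RBM on those sites with at most $d^k$ hidden units.*

*Proof.* Choose $t(v)=e^{\sum_iW_i(v_i)}$ with distinct values on the $d^k$ configurations. By interpolation there is a polynomial $P$ of degree at most $d^k$ with $P(0)=1$ and $P(t(v))=g(v)$. Factor it as $P(t)=\prod_j(1+\beta_jt)$ with $\beta_j\ne0$. Each factor is one hidden unit. ∎

**Lemma 2.** *There is $\theta<1$ such that $\sum_{|w|=\ell}s_{r+1}(A_w)^2\le C\theta^\ell$ for all $\ell$, where $s_{D+1}=0$.*

This is a form of the known exponential convergence of quantum trajectories to dark subspaces [17,18]. Appendix A gives the proof.

Cut the ring into $K\ge2$ words $w_1,\dots,w_K$ of length $\ell$, except that one may have length up to $2\ell$. Let $\tilde A_w=|x_w\rangle\langle y_w|$ be the leading term of the singular value decomposition of $A_w$. Put

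$$
\Phi(v)=\operatorname{Tr}\prod_i\tilde A_{w_i}=\prod_i\langle y_{w_i}|x_{w_{i+1}}\rangle .
$$

By Lemma 1, this is an RBM of range at most $3\ell$ with at most $nd^{3\ell}$ hidden units.

The difference $\Psi_n-\Phi$ telescopes into $K$ terms $\operatorname{Tr}XY$, where

$$
X=\tilde A_{w_1}\cdots\tilde A_{w_{i-1}}(A_{w_i}-\tilde A_{w_i}),\qquad Y=A_{w_{i+1}}\cdots A_{w_K}.
$$

Summing over words gives $\sum\|Y\|_2^2=D$. Since $\sum_w\tilde A_w^\dagger\tilde A_w\le1$, it also gives $\sum\|X\|_2^2\le D\sum_{w_i}s_2(A_{w_i})^2$. Hence

$$
\|\Psi_n-\Phi\|\le nD\max_{\ell\le j\le2\ell}\Big(\sum_{|w|=j}s_2(A_w)^2\Big)^{1/2}.
$$

In class I this vanishes for $\ell=D^2$. Whenever $r=1$ it is at most $Cn\theta^{\ell/2}$. This proves the upper bounds in (a) and (b). Those in (c) follow, since range $n$ always suffices by Lemma 1.

### B. Optimal range

Let $\Phi$ have range at most $R$. Put $B_w=A_w\omega^{1/2}$ and $\delta=\sum_{|w|=R}s_2(B_w)^2$. Since $\sum_w\|B_w\|_2^2=1$, we have $\sum_w\|B_w\|^2\le1-\delta$.

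Cut the ring into $K\ge2$ buffers of $R$ sites, separated by segments of at least $L$ sites. Once the buffer words $w_i$ are fixed, $\Phi$ is a multiple of a product of unit vectors $\xi_i$ on the segments. Define $Y_i$ by

$$
\sum_x\overline{\xi_i(x)}A_x=\omega^{1/2}Y_i .
$$

Regard the matrices $\omega^{-1/2}A_x$ as vectors. By Eq. (3), the sum of their outer products tends exponentially to the identity. So $\|Y_i\|_2^2\le1+\delta/2$ for some $L=O(1+\log(1/\delta))$. Now use $|\operatorname{Tr}\prod_iB_{w_i}Y_i|\le\prod_i\|B_{w_i}\|\,\|Y_i\|_2$ and apply the Cauchy–Schwarz inequality over the buffer words. This gives

$$
|\langle\Phi|\Psi_n\rangle|^2\le e^{-\delta K/2}\|\Phi\|^2,\qquad K=\lfloor n/(R+L)\rfloor . \tag{5}
$$

In class II, let $w$ be the first $R$ letters of $uuu\cdots$, with $u$ as in Eq. (4). All $A_s$ are contractions, so $s_2(A_w)\ge\|\wedge^2A_w\|\ge e^{-CR}$. Thus $\delta\ge e^{-C'R}$, and the fidelity tends to zero for $R=\lfloor c\log n\rfloor$ with $c$ small.

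In class III, take a unit vector $\xi$ in a dark plane. Then $s_2(A_w)\ge\|A_w\xi\|$, so $\delta$ is at least the smallest eigenvalue of $\omega$. By Eq. (5), any fixed positive fidelity requires $R=\Omega(n)$. This proves (c).

## IV. Exact representation with arbitrary connections

Suppose that $\Psi_n$ is an RBM of fan-in $k$. Choose $m$ disjoint intervals, called slots, and fix all other sites. Let $z_i\in\{0,1\}$ select one of two words for slot $i$. The amplitude $F(z)$ is a product of factors that each depend on at most $k$ of the $z_i$. It therefore has two properties.

- **(Z)** If $F(z)=0$, there are at most $k$ coordinates such that $F$ vanishes at every point agreeing with $z$ on them.
- **(P)** If $F$ has no zero on a subcube of dimension greater than $k$, its product over the even vertices of that subcube equals its product over the odd vertices.

Property (P) holds because each factor is constant along some direction of the subcube. Neither property mentions the weights.

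Assume that the tensor is not in class I, and let $\rho$ be the least rank of a nonzero product. Multiplying such a product by a suitable word of length $b$, we get a word $e$ with $\operatorname{rank}A_e=\rho$ and $\operatorname{Tr}A_e\ne0$.

### A. Tensors with a product of rank one

Let $\rho=1$, and take $u$ from Eq. (4). Fix a multiple $b'\ge b$ of $|e|$. For words $x,y$ of length $b'$, put

$$
M_j(y,x)=\operatorname{Tr}(A_eA_yA_u^jA_x).
$$

By normality, the matrix $M_j$ has the same rank as $A_u^j$, which is at least two.

The Skolem–Mahler–Lech theorem [19] states that the zero set of a complex linear recurrence sequence is eventually periodic. We may therefore replace $u$ by a power so that the zero pattern of $M_j$ is the same for all $j\ge1$. We may also arrange that $|u|=2b'+a|e|$ with $a\ge1$. Delete the zero rows and columns of $M_j$.

For a remaining column $x_1$ and row $y_1$, the word $\beta=x_1e^ay_1$ has the same length as $u$. Consider the configurations

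$$
e\,y\,u\,\gamma_1\,u\,\gamma_2\cdots\gamma_m\,u\,x,\qquad\gamma_i\in\{u,\beta\}.
$$

If no slot holds $\beta$, the amplitude is $M_{2m+1}(y,x)$. Otherwise it factorizes, because $A_e$ has rank one. It is then a nonzero constant times

$$
M_{j_0}(y,x_1)\,M_{j_1}(y_1,x_1)\cdots M_{j_{t-1}}(y_1,x_1)\,M_{j_t}(y_1,x), \tag{6}
$$

where $t$ is the number of slots holding $\beta$ and all $j_i\ge1$.

Suppose that some remaining entry $(y,x)$ is zero. Choose $x_1,y_1$ so that the entries $(y,x_1)$ and $(y_1,x)$ are nonzero. The amplitude vanishes when no slot holds $\beta$, and is nonzero whenever exactly one does. By (Z), $k\ge m$.

Suppose instead that no remaining entry is zero. Choose rows $y,y'$ and columns $x,x'$ of a nonzero $2\times2$ minor of $M_{2m+1}$, and use them in two further slots. Then $F$ has no zeros. By Eq. (6), its cross ratio in the two new slots equals one whenever some $\gamma_i=\beta$. It differs from one when no slot holds $\beta$. So the identity in (P) fails on the full cube, and again $k\ge m$.

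Since $n=|e|+2b'+(2m+1)|u|$, part (a) follows for $\rho=1$.

### B. Tensors without a product of rank one

Let $\rho\ge2$, and let $E$ be the range of $A_e$. For $|x|=b$ put $B_x=A_eA_x|_E$. Each $B_x$ is zero or invertible, since $A_eA_xA_e$ has rank $0$ or $\rho$. The $B_x$ span all operators on $E$, and the word $ex_1ex_2\cdots ex_j$ has amplitude $\operatorname{Tr}(B_{x_1}\cdots B_{x_j})$. We take the blocks $ex$ with $B_x\ne0$ as new letters. They are invertible $\rho\times\rho$ matrices that span the matrix algebra.

We use Cassels' theorem [20]: a finitely generated field of characteristic zero embeds in $\mathbb Q_p$ for infinitely many primes $p$, with any prescribed finite set of nonzero elements becoming units. Apply it to the field generated by the entries of the letters. Prescribe the nonzero entries, the determinants, and one minor that certifies spanning, and take $p>\rho^2$. The letters then lie in $GL_\rho(\mathbb Z_p)$ and still span modulo $p$. Properties (Z) and (P) concern only amplitudes, so they remain valid in $\mathbb Q_p$.

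*A word of finite order modulo $p$.* The reductions of words whose length is divisible by $|GL_\rho(\mathbb F_p)|$ form a group $\Gamma$ that spans all matrices over $\mathbb F_p$. We claim that $\Gamma$ has a nonscalar element of order prime to $p$.

Suppose not. Each $h\in\Gamma$ is a product of two of its powers, one of order prime to $p$ and one unipotent. The first is scalar, so

$$
(\operatorname{Tr}h)^\rho=\rho^\rho\det h .
$$

Since $\Gamma$ is not scalar, it contains a unipotent $U\ne1$. The function $j\mapsto\operatorname{Tr}(hU^j)$ is a polynomial of degree less than $\rho$. Its $\rho$th power has degree less than $p$ and is constant on $\mathbb F_p$, so the polynomial is constant. Thus $\operatorname{Tr}(h(U-1))=0$ for all $h\in\Gamma$, which contradicts spanning.

*A periodic amplitude.* Let $\beta_0$ be a word giving such an element, and let $t$ be its order. Let $\alpha_0$ be a single letter repeated $|\beta_0|$ times, so that $\alpha_0\equiv1\pmod p$. Choose a power $q>1$ of $p$ with $q\equiv1\pmod t$. As $j\to\infty$, the matrices $\alpha_0^{q^j}$ tend $p$-adically to $1$, and the matrices $\beta_0^{q^j}$ tend to a nonscalar $g$ with $g^t=1$.

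Put $f(i)=\operatorname{Tr}g^i$. The algebraic number $f(1)$ is a sum of $\rho$ roots of unity that are not all equal. Its complex absolute values are therefore less than $\rho=f(0)$, so $f(1)^{p-1}\ne f(0)^{p-1}$. Fix $N$ such that these two numbers differ modulo $p^N$.

Fill the ring with $m$ slots, each holding $\alpha_0^{q^j}$ or $\beta_0^{q^j}$. For a fixed large $j$ and all $m$,

$$
F(z)\equiv f(|z|)\pmod{p^N},\qquad |z|=\textstyle\sum_iz_i . \tag{7}
$$

*The bound.* Suppose that $m\ge t(k+1)$. By Eq. (7), $F(z)$ is a unit when $t$ divides $|z|$. Any assignment of $k$ coordinates extends to such a point. By (Z), $F$ has no zeros. There are two cases.

First, let $p$ divide $f(i)$ for some $0<i<t$. By (P), the $p$-adic valuation of $F(z)$ is a real polynomial of degree at most $k$ in $z$. Its average over $|z|=s$ is a polynomial of degree at most $k$ in $s$ [21]. That polynomial vanishes at $s=0,t,\dots,kt$ and is positive at $s=i$, which is impossible.

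Second, let all $f(i)$ be units. Then $f(i)^{p-1}$ is a nonconstant $t$-periodic sequence in the finite $p$-group $(1+p\mathbb Z_p)/(1+p^N\mathbb Z_p)$. The successive ratios of any such sequence are again nonconstant and $t$-periodic. Indeed, a constant ratio $\lambda$ would satisfy $\lambda^t=1$, and hence $\lambda=1$. After taking ratios $k+1$ times, we thus find a value different from $1$ at some $0\le i<t$. By Eq. (7), this value is the alternating product of $F^{p-1}$ over a $(k+1)$-dimensional subcube with $i$ other coordinates equal to one. This contradicts (P).

Hence $k>m/t-1$. Since $n$ is a fixed multiple of $m$, part (a) is proved.

## V. Approximate representation with arbitrary connections

Let $r\ge2$. We compare $|\Psi_n|^2$ with a reference distribution $\mu$ that is nearly local. A dark subspace makes their ratio sensitive to a local change anywhere in the ring. An RBM of fan-in $o(\sqrt n)$ cannot reproduce that sensitivity.

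### A. A reference distribution

For an $r$-dimensional subspace $E$ with projector $\Pi_E$, put

$$
\mu_E(w)=\operatorname{Tr}(A_w^\dagger A_w\Pi_E)/r .
$$

This is a probability distribution on the words of each length. With $\operatorname{dist}(E,E')=\|\Pi_E-\Pi_{E'}\|$, we have $\|\mu_E-\mu_{E'}\|_1\le2\operatorname{dist}(E,E')$.

Let $\mathcal D$ be the set of dark subspaces of dimension $r$. Let $Q_w$ be the span of the first $r$ left singular vectors of $A_w$. If $E\in\mathcal D$ and $\mu_E(w)>0$, then $A_w$ acts on $E$ as $\sqrt{\mu_E(w)}$ times an isometry. Hence $A_wE\in\mathcal D$, and

$$
\mu_E(xw)=\mu_{A_wE}(x)\,\mu_E(w),\qquad
\operatorname{dist}(A_wE,Q_w)\le\frac{s_{r+1}(A_w)}{\sqrt{\mu_E(w)}} . \tag{8}
$$

Fix $E_0\in\mathcal D$ and write $\mu=\mu_{E_0}$. Cut the chain into blocks as in Sec. III A. Define a distribution $\nu$ by drawing the blocks from right to left. The first is drawn from $\mu$, and each later one from $\mu_{Q_w}$, where $w$ is the preceding block.

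By Eq. (8), the Cauchy–Schwarz inequality and Lemma 2, the mean of $\operatorname{dist}(A_wE,Q_w)$ under $\mu_E$ is at most $C\theta^{\ell/2}$. Replacing the conditional distributions one at a time gives

$$
\|\mu-\nu\|_1\le Cn\theta^{\ell/2}\longrightarrow0 \tag{9}
$$

for a suitable $\ell=O(\log n)$. The distribution $\nu$ is a product of factors on at most $3\ell$ sites each.

### B. Sensitivity caused by a dark subspace

Put $G(v)=|\operatorname{Tr}A_v|^2/\mu(v)$, with $G=0$ where $\mu=0$.

**Lemma 3.** *There are constants $c_1,T,N_0>0$ and a finite set $\mathcal T$ of triples of words $(x,y,z)$, with $x\ne y$ of length $b$, such that $g=\min(G,T)$ has the following property. For all $N_1,N_2\ge N_0$,*

$$
\sum_{(x,y,z)\in\mathcal T}\ \sum_{|u_1|=N_1,\,|u_2|=N_2}\min\{\mu(v_x),\mu(v_y)\}\,|g(v_x)-g(v_y)|\ge c_1 ,
$$

*where $v_x=zu_1xu_2$ and $v_y=zu_1yu_2$.*

*Proof.* Extend $\mu$ and $G$ to matrices by $\mu(M)=\operatorname{Tr}(M^\dagger M\Pi_{E_0})/r$ and $G(M)=|\operatorname{Tr}M|^2/\mu(M)$. Let $\mathcal S$ be the closure of the set of scalar multiples of products $A_w$. This is a semigroup. Its members act on dark subspaces as multiples of isometries, and their nonzero images are dark. The set

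$$
\mathcal K=\{M\in\mathcal S:\ \mu(M)=1,\ \|M\|_2^2\le2D,\ \operatorname{rank}M\le r\}
$$

is compact.

Fix $M_1,M_2\in\mathcal K$. Their ranges $E_i=M_iE_0$ lie in $\mathcal D$. For $|x|=b$, the maps $H_x=M_1A_x|_{E_2}$ are multiples of unitaries from $E_2$ to $E_1$. By normality they span all linear maps between these spaces. Since $r\ge2$, we can choose $x,y$ with $H_x,H_y$ linearly independent. Also choose $z_0$ with $Y=M_2A_{z_0}|_{E_1}\ne0$. Let $U_x,U_y$ be the unitaries on $E_2$ obtained by normalizing $YH_x$ and $YH_y$. They are not proportional.

Put $Z=A_{z_0}(M_1A_xM_2A_{z_0})^j\in\mathcal S$. For $s\in\{x,y\}$,

$$
\operatorname{Tr}(ZM_1A_sM_2)=\operatorname{Tr}\big[(YH_x)^jYH_s\big],\qquad
\mu(ZM_1A_sM_2)=\|Z|_{E_1}\|^2\,\|H_s\|^2>0 .
$$

So $G(ZM_1A_sM_2)$ is $|\operatorname{Tr}U_x^jU_s|^2$ times a positive number independent of $s$. Choose $j$ so that $U_x^{j+1}$ is very close to the identity. The squared trace is then close to $r^2$ for $s=x$, and close to $|\operatorname{Tr}U_x^{-1}U_y|^2<r^2$ for $s=y$.

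Approximating $Z$ by a multiple of a product gives a word $z$ such that the two matrices $A_zM_1A_sM_2$ have positive $\mu$ and different $G$. These conditions are open in $(M_1,M_2)$. By compactness, there are a neighborhood $\mathcal N$ of $\mathcal K$, a finite set $\mathcal T$ and constants $c,T$ with the following property. For each pair in $\mathcal N\times\mathcal N$, some triple in $\mathcal T$ gives two values of $\mu$ that are at least $c$, and two values of $G$ in $[0,T]$ that differ by at least $c$.

Now draw $u_1,u_2$ independently from $\mu$, and put $M_i=A_{u_i}/\sqrt{\mu(u_i)}$. Then $\mathbb E\|M_i\|_2^2\le D$ and $\mathbb E\,s_{r+1}(M_i)^2\le C\theta^{N_i}$. By Markov's inequality and compactness, $M_i\in\mathcal N$ with probability at least $1/3$ once $N_i$ is large. Finally,

$$
\mu(v_s)=\mu(u_1)\mu(u_2)\,\mu(A_zM_1A_sM_2),\qquad G(v_s)=G(A_zM_1A_sM_2).
$$

The lemma follows with $c_1=c^2/9$. ∎

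### C. Sensitivity of an RBM

The following bound was conjectured by Gotsman and Linial in asymptotic form and proved in Ref. [13]. Appendix C includes a proof.

**Lemma 4** [13]. *If $h$ is the sign of a nowhere-zero real polynomial of degree at most $k$ on $\{\pm1\}^m$, then*

$$
\sum_i\Pr[h(z)\ne h(z^{(i)})]\le8k\sqrt m .
$$

*Here $z$ is uniform and $z^{(i)}$ is $z$ with coordinate $i$ flipped.*

The same bound holds on any finite product probability space, for a threshold of a sum of functions of at most $k$ coordinates, with flipping replaced by independent resampling. To see this, draw two independent values for each coordinate and apply Lemma 4 to the cube they span.

Our distribution $\mu$ is not a product. The next lemma, proved in Appendix B, decomposes it into products while keeping a positive density of slots. From now on a slot has $b$ sites. For a given slot, $v_x$ and $v_y$ denote configurations that agree outside it and equal $x$ and $y$ inside it. The symbol $\sum'$ sums over their common part.

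**Lemma 5.** *For each $\Delta>0$ there is $L$ with the following property. If $m$ is a power of two, there are $m$ disjoint slots at fixed positions among the rightmost $Lm$ sites. For each $n\ge2Lm$ there are finitely many nonnegative measures $\lambda_a$ with $\sum_a\lambda_a\le\mu$. Each $\lambda_a$ fixes the sites outside the slots and is a product over the slots. For every slot and all $x\ne y$,*

$$
{\sum}'\Big[\min\{\mu(v_x),\mu(v_y)\}-\sum_a\min\{\lambda_a(v_x),\lambda_a(v_y)\}\Big]\le\Delta . \tag{10}
$$

Every term in Eq. (10) is nonnegative.

We now finish the proof of (b). Put

$$
c_2=\frac{c_1}{2|\mathcal T|},\qquad\Delta=\frac{c_2}{4T},\qquad\sqrt{\epsilon_0}=\frac{c_2}{16}.
$$

Given a large $N$, let $m$ be the largest power of two with $2Lm\le N$. In a word of length $N$, all but at most $N_0$ of the slots have at least $N_0$ sites on both sides. Sum Lemma 3 over these slots and select the triple $(x,y,z)$ with the largest contribution. At length $n=N+|z|$ we obtain

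$$
\sum_{\text{slots}}{\sum}'\min\{\mu(v_x),\mu(v_y)\}\,|g(v_x)-g(v_y)|\ge c_2m . \tag{11}
$$

Let $\Phi$ have fan-in $k$ and fidelity at least $1-\epsilon_0$, and scale it so that $\|\Phi\|=\|\Psi_n\|$. Measurement does not increase trace distance, so $\sum_v\big||\Phi|^2-|\Psi_n|^2\big|\le3\sqrt{\epsilon_0}$.

Put $f=\min(|\Phi|^2/\nu,T)$, with $f=0$ where $\nu=0$. Then $\nu f=\min(|\Phi|^2,T\nu)$ and $\mu g=\min(|\Psi_n|^2,T\mu)$. By Eq. (9),

$$
\sum_v\mu\,|f-g|\le3\sqrt{\epsilon_0}+2T\|\mu-\nu\|_1\le4\sqrt{\epsilon_0}. \tag{12}
$$

For $0<t<T$, the event $f>t$ is a threshold of a sum of functions of at most $k'=\max(k,3\ell)$ sites. Indeed, expand $\log|\Phi|^2-\log\nu$ over the factors, and give a term a sufficiently negative value wherever its factor vanishes.

Apply Lemma 4 under each normalized $\lambda_a$ and integrate over $t$. This gives

$$
\sum_i\mathbb E|f(v)-f(v^{(i)})|\le8Tk'\sqrt m,
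$$

where $v^{(i)}$ has slot $i$ resampled. For independent $X,X'$ with law $\pi$ and for $x\ne y$, we also have

$$
\min\{\pi(x),\pi(y)\}\,|f(x)-f(y)|\le\mathbb E|f(X)-\mathbb Ef|\le\mathbb E|f(X)-f(X')| .
$$

Combining these inequalities and summing over $a$ yields

$$
\sum_{\text{slots}}{\sum}'\sum_a\min\{\lambda_a(v_x),\lambda_a(v_y)\}\,|f(v_x)-f(v_y)|\le8Tk'\sqrt m .
$$

By Eq. (10), replacing the weights with $\min\{\mu(v_x),\mu(v_y)\}$ adds at most $T\Delta$ per slot. By Eq. (12), replacing $f$ with $g$ adds at most $4\sqrt{\epsilon_0}$ per slot. Comparison with Eq. (11) gives

$$
c_2m\le8Tk'\sqrt m+c_2m/2 .
$$

So $k'\ge c\sqrt n$, and since $\ell=O(\log n)$, also $k\ge c\sqrt n$. There is such an $n$ within a bounded distance of every large $N$. This completes the proof of the theorem.

## VI. Examples: bond dimension two

For $D=2$ the classes can be read off directly. Class I means that every $A_s$ is singular. Class III means that every $A_s$ is a multiple of a unitary in the gauge (3).

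The condition for class I is the sufficient condition in Appendix A of Ref. [3], where it is applied to the cluster state. The theorem shows that for normal tensors with $D=2$ it is also necessary, even when every architecture of sublinear fan-in is allowed.

### A. The AKLT state

In the $S^z$ basis the AKLT matrices are multiples of $\sigma_z,\sigma_+,\sigma_-$, so the tensor is in class II. The short-range obstruction of Ref. [3] therefore extends to all architectures of fan-in $o(n)$. At fixed infidelity the optimal range is $\Theta(\log n)$.

In the $xyz$ basis the matrices are $\sigma_s/\sqrt3$, and the tensor is in class III. Here the bound $\sqrt n$ is attained. Let $n_s$ count the occurrences of $s$. Sorting the Pauli matrices shows that $\Psi_n(v)$ is the product of a constant, of two-site signs, and of the indicator that all $n_s\equiv n\pmod2$.

We approximate this indicator by interpolating on the typical values of the counts, as is customary for parity [22]. Let $J$ be the set of integers of the parity of $n$ within $C\sqrt n$ of $n/3$. The function

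$$
\exp\Big[-K\sum_s\prod_{j\in J}(n_s-j)^2\Big]
$$

is a product of factors on at most $2|J|$ sites each, so Lemma 1 applies. As $K\to\infty$ it tends to the indicator that all $n_s\in J$. Under the uniform distribution, the parity condition has probability tending to $1/4$. By Chebyshev's inequality the limiting fidelity is $1-O(C^{-2})$. Thus $k_\epsilon(n)=O(\sqrt n)$ for each fixed $\epsilon>0$.

### B. Dependence on the length

Let $A_s=\sigma_z^sU/\sqrt2$ for $s=0,1$, where $U=(1+i\sigma_x+i\sigma_y+i\sigma_z)/2$. The matrix $U$ permutes the Pauli axes cyclically, and $U^3=-1$. The tensor is normal with $b=2$ and lies in class III. The state $\Psi_n$ is a stabilizer state.

Each $A_v$ is a multiple of $U^n$ times a Pauli matrix or the identity. If $3\nmid n$, all these products have nonzero trace. A stabilizer state of full support is a product of one-site and two-site phases [23], so $k_0(n)\le2$ for these $n$. The restriction to a set of lengths in (a) and (b) is therefore unavoidable.

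### C. Dense connections

The AKLT state has a polynomial-size RBM once extensive fan-in is allowed [2]. This is not true throughout class III. Take $d=3$ and the matrices $1,\sigma_x,S$ divided by $\sqrt3$, where $S=\operatorname{diag}(1,i)$. Their products of length two span all matrices. We show that every exact RBM has at least $2^{m/2-2}$ hidden units, where $m=\lfloor n/4\rfloor$. As in Ref. [12], the hard function is the inner product modulo two.

For $x,y\in\{0,1\}^m$, use $m$ blocks with the letters $\sigma_x^{1-x_j},S^{y_j},\sigma_x^{1-x_j},S^{y_j}$, and pad with identities. Block $j$ is proportional to $\sigma_z^{x_jy_j}$. So the amplitude vanishes exactly when $x\cdot y$ is odd, which happens for at least $2^{2m-2}$ pairs.

A hidden factor restricts to $1+f(x)g(y)$. Its zero set is a union of rectangles with disjoint row sets and disjoint column sets. The matrix $(-1)^{x\cdot y}$ has norm $2^{m/2}$, so a rectangle on which it is constant has area at most $2^m$. By the Cauchy–Schwarz inequality, the square roots of the areas sum to at most $2^m$. One hidden unit thus accounts for at most $2^{3m/2}$ zeros, and the bound follows.

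## VII. Discussions and outlooks

For normal MPS, sparse long-range connections do not enlarge the set of tensors that an RBM can represent at all lengths. If fan-in $o(n)$ suffices for exact representation, then bounded range and $O(n)$ hidden units suffice. If fan-in $o(\sqrt n)$ suffices at every fixed accuracy, then logarithmic range and polynomially many hidden units suffice. The two AKLT bases show that entanglement does not determine the class.

The fan-in bounds use only the fact that Eq. (1) is a product of few-site factors. They therefore apply to hidden units with more than two states and to all correlator product states. Section V uses only $|\Phi|^2$. For the lengths in (b), the Born distribution of a class III state thus stays at a constant total variation distance from every Gibbs distribution with interactions of order $o(\sqrt n)$. For rings, this is a converse to the Gibbsianity result of Ref. [7].

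We have not determined $k_\epsilon(n)$ for each individual tensor in classes II and III, nor the least number of hidden units of a dense RBM. It would be interesting to know whether some tensor needs linear fan-in at fixed fidelity, and whether similar gap laws hold in two dimensions.

## Appendix A: Proof of Lemma 2

We follow the method of Refs. [17,18]. Assume $r<D$. For an isometry $V:\mathbb C^{r+1}\to\mathbb C^D$, put

$$
f_\ell(V)=\sum_{|w|=\ell}\det(V^\dagger A_w^\dagger A_wV)^{1/(r+1)} .
$$

The arithmetic–geometric mean inequality gives $f_\ell\le1$, with equality only if all the matrices $V^\dagger A_w^\dagger A_wV$ are scalar. Volumes multiply under composition, so $f_{\ell+\ell'}(V)\le f_\ell(V)\max f_{\ell'}$. In particular, $f_\ell(V)$ is nonincreasing in $\ell$.

The range of $V$ is not dark, so $f_\ell(V)<1$ eventually. By compactness $\max f_\ell<1$ for some $\ell$, and then $\max f_\ell$ decays exponentially. Finally, $s_{r+1}(A_w)^{2(r+1)}$ is at most the sum of the principal minors of order $r+1$ of $A_w^\dagger A_w$. Hence $\sum_ws_{r+1}(A_w)^2\le\binom D{r+1}\max f_\ell$. ∎

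## Appendix B: Proof of Lemma 5

Taking the infimum of a conditional distribution over possible pasts is a familiar device in regeneration theory [24]. We apply it on a hierarchy of scales. A *family* means a finite collection of nonzero measures, each of which fixes the sites outside the slots and is a product over the slots. Point masses are allowed.

*Good words.* Let $\mathcal B\subset\mathcal D$ be nonempty with diameter at most $\eta<1$, and put $\mu_{\mathcal B}(w)=\inf_{E\in\mathcal B}\mu_E(w)$. On $\mathcal B$ we have $|\mu_E(w)-\mu_{E'}(w)|\le\eta\|A_w\|_2^2$. So $\mu_{\mathcal B}$ has mass at least $1-D\eta$ on the words of each length.

Let $x$ either be empty or range over the words of length $b$. Call $wx$ *$\eta$-good* for $\mathcal B$ if

$$
\mu_{\mathcal B}(wx)>16\,s_{r+1}(A_w)^2/\eta^2 .
$$

For such a word and $E\in\mathcal B$, we have $\mu_{A_xE}(w)\ge\mu_E(wx)$, and Eq. (8) gives $\operatorname{dist}(A_{wx}E,Q_w)\le\eta/4$. For fixed $w$, all these images therefore form a set of diameter at most $\eta/2$.

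By Lemma 2, the good words have $\mu_{\mathcal B}$-mass at least $1-2D\eta$ whenever $|w|\ge\ell(\eta)$. Here $\ell(\eta)=O(1+\log(1/\eta))$ can be taken nonincreasing in $\eta$.

*Blocks.* We may assume $\Delta\le1$. Put $\eta_j=2^{-j}\Delta/(12D)$ and $\delta_j=2D\eta_j$. A block of level $0$ is a buffer of length $\ell(\eta_0)$ followed by a slot. A block of level $j+1$ is a buffer of length $\ell(\eta_{j+1})$ followed by two blocks of level $j$. A block of level $j$ has $2^j$ slots. Its length is at most $L2^j$ for a constant $L$, because $\sum_j2^{-j}\ell(\eta_j)$ converges.

For a slot and words $x\ne y$, define the *overlap* of a family by

$$
O={\sum}'\sum_a\min\{\lambda_a(v_x),\lambda_a(v_y)\}.
$$

We compare it with

$$
\bar O(E)=\sum_{w,u}\min\{\mu_E(wxu),\mu_E(wyu)\}.
$$

Here $u$ fills the block to the right of the slot, and $w$ fills only the level-$0$ buffer to its left. Both quantities lie in $[0,1]$ for the families below.

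*Induction.* Put $\Delta_0=\delta_0$ and $\Delta_{j+1}=\Delta_j+2\delta_j$. We claim that each $\mathcal B$ of diameter at most $\eta_j$ admits a family on the block of level $j$ with three properties.

1. The sum $\sum_a\lambda_a$ is at most $\mu_{\mathcal B}$ and has mass at least $1-\delta_j$.
2. Each set $\mathcal B_a=\{A_vE:\lambda_a(v)>0,\ E\in\mathcal B\}$ has diameter at most $\eta_j$.
3. For every slot, all $x\ne y$ and all $E\in\mathcal B$, we have $O\ge\bar O(E)-\Delta_j$.

For $j=0$, take one measure for each buffer word $w$, namely $\mu_{\mathcal B}$ restricted to the $\eta_0$-good words $wx$. Properties 1 and 2 were shown above. Property 3 holds because at most $\delta_0$ of the mass of $\mu_E$ has been removed.

For the inductive step, let $\mathcal B$ have diameter at most $\eta_{j+1}$. On the right subblock take the family $(\lambda_a)$ for $\mathcal B$. For each $a$, take on the left subblock the family for $\mathcal B_a$, with image sets $\mathcal B_{aa'}$. On the buffer take the point masses $\mu_{\mathcal B_{aa'}}(w)$ at the $\eta_j$-good words. Form all the resulting products. By Eq. (8), their sum is at most $\mu_{\mathcal B}$. Their image sets have diameter at most $\eta_j/2=\eta_{j+1}$.

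For a slot in the right subblock, the overlap is multiplied by at least $(1-\delta_j)^2$, while $\bar O$ is unchanged. For a slot in the left subblock, the new overlap is at least

$$
(1-\delta_j)\sum_{a,u}\lambda_a(u)\big[\bar O(A_uE)-\Delta_j\big]\ \ge\ \sum_u\mu_E(u)\,\bar O(A_uE)-\Delta_j-2\delta_j .
$$

The sum on the right is the new $\bar O(E)$. So property 3 holds in both cases.

It remains to restore the mass. At each word of the whole block that is $\eta_{j+1}$-good for $\mathcal B$, add a point mass that raises the total there to $\mu_{\mathcal B}$. This gives property 1 and preserves properties 2 and 3.

*Conclusion.* For $m=2^j$, place the block of level $j$ at the right end and take $\mathcal B=\{E_0\}$. Fill the remaining sites with point masses at $\eta_j$-good words, as was done for the buffer. The overlap is then at least

$$
\bar O(E_0)-\Delta_j-\delta_j\ge\bar O(E_0)-6\delta_0=\bar O(E_0)-\Delta .
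$$

Summing out sites before taking a minimum can only increase it, so $\sum'\min\{\mu(v_x),\mu(v_y)\}\le\bar O(E_0)$. Equation (10) follows. ∎

## Appendix C: Proof of Lemma 4

The result and the method are those of Ref. [13]. Let $h=\operatorname{sgn}P$, and let $I$ be the sum to be bounded.

Let $V_j$ be the space of functions $\sqrt{|P|}\,f$ on the cube with $\deg f\le j$. Let $\Pi_j$ be the orthogonal projector onto $V_j\ominus V_{j-1}$. It has rank $\binom mj$. Put $M=\sum_j(j-m/2)\Pi_j$, so that $2^{-m}\|M\|_2^2=m/4$.

The operator $X_i$ of multiplication by $z_i$ is symmetric and maps $V_j$ into $V_{j+1}$. Hence $e^{\mathrm itM}X_ie^{-\mathrm itM}$ is a trigonometric polynomial of degree one and norm one. Its derivative at zero is half the difference of its values at $\pm\pi/2$. So $\|[M,X_i]\|\le1$. The entries of this commutator are $M_{zz'}(z'_i-z_i)$, which shows that $|M_{zz'}|\le1/2$ for $z\ne z'$.

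Let $a_0,a_1,a_2$ be the sums of $2^{-m}M_{zz'}^2$ over ordered pairs at Hamming distance $0$, $1$ and at least $2$. Then $a_0+a_1+a_2=m/4$. Summing $2^{-m}\|[M,X_i]\|_2^2\le1$ over $i$ gives $a_1+2a_2\le m/4$. Thus $m/4-a_1\le2a_0$. Since every edge has $M_{zz'}^2\le1/4$, the edges on which $h$ changes contribute at least $I/4-2a_0$ to $a_1$.

Let $H$ be multiplication by $h(z)\prod_iz_i$. On the diagonal and on those edges, $MH+HM$ has entries $\pm2M_{zz'}$. Therefore

$$
2^{-m}\|MH+HM\|_2^2\ge4a_0+\max(0,I-8a_0)\ge I/2 .
$$

The numbers $2^{-m}\|\Pi_jH\Pi_{j'}\|_2^2$ form the law of a pair $(J,J')$ with binomial marginals, and the left side above equals $\mathbb E(J+J'-m)^2$. We have $J+J'\ge m-k$, because $\prod_iz_i$ is orthogonal to all polynomials of degree less than $m$.

Put $U=J-m/2$ and $U'=m/2-J'$. They have the same law, and $U'-U\le k$. So $W=\int_U^{U'}|t|\,dt$ has mean zero, and its positive part is at most $k(|U|+|U'|)/2$. This gives $\mathbb E|W|\le k\sqrt m$. Since $(U-U')^2\le4|W|$, we obtain $I\le8k\sqrt m$. ∎
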